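\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ind}{\mathbf{1}}

\title{Beyond Boundaries: Identifiability by Comparing Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a self-contained proof, about one page long, of Wu's map
identifiability theorem for generative models with piecewise-affine (PWA)
decoders and Gaussian mixture model (GMM) priors. The observable density is a
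finite sum of Gaussian densities, each multiplied by a weight and by the
indicator of a branch image. These coefficients are unique, so the terms can be
sorted by image, and the sorting matches all branches of two competing models
at once. No common chamber decomposition, boundary counting or reduction to a
shared latent law is needed. Law identifiability follows from the same
identity. The proof also strengthens the theorem: its boundary condition can be
replaced by the strictly weaker requirement that no two branches have the same
image.
\end{abstract}

\section{Introduction}

A generative model is identifiable when its output determines its parts. For
$X=f(Z)$, this means recovering the decoder $f$ and the law of $Z$ from the law
of $X$, up to a stated ambiguity. General nonlinear models do not have this
property \citep{hp}. When $f$ is PWA and $Z$ is a GMM, one can hope for
recovery up to an affine change of latent coordinates.

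Such recovery is possible without continuity or injectivity. The main theorem
of \citet[Theorem~8]{wu}, \emph{map identifiability} (MID), obtains it from
three conditions. The Gaussians produced by sending a latent component through
a decoder branch are all different (AD). Each branch switches on or off alone
across some boundary in the observational space (USB). The latent law has no
nontrivial affine symmetry (MST). Wu's proof cuts the observational space into
chambers, matches Gaussians in each chamber, glues the matchings, and counts
the branches that change across boundaries. It then establishes \emph{law
identifiability} (LID) and uses it to reduce MID to the case of a shared latent
law.

One global comparison can replace these steps. Under (AD), the coefficient of
each Gaussian in the observable density is a single function $w\ind_U$, where
$w$ is a mixture weight and $U$ is the whole image of the branch that produced
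the Gaussian. The density determines this coefficient. If different branches
have different images, then $U$ tells us which Gaussians belong together, and
their weighted sum is a complete affine copy of the latent law. Condition (MST)
leaves only one way to align these copies. Table~\ref{tab:proofs} compares the
two proofs.

\begin{table}[ht]
\caption{The two proofs of MID. Numbers in the middle column refer to the
version of \citep{wu} that uses the name (AD).}
\label{tab:proofs}
\centering\small
\begin{tabular}{@{}p{2.9cm}p{6.6cm}p{4.9cm}@{}}
\toprule
\textbf{Task} & \textbf{Wu's proof} & \textbf{This proof}\\
\midrule
Separate Gaussians
& on each fine chamber (Lemma 18)
& once, on $\R^d$ (Lemma~\ref{lem:coef})\\[2pt]
Match branches
& glue local bijections; count active branches, components and toggles; align
chambers (Lemmas 1, 2, 14--16; proof of Proposition 6)
& add the terms with a given image (Lemma~\ref{lem:sort})\\[2pt]
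Use (USB)
& inside the matching, with a separate affine case (Lemma 13, Theorem 4)
& only to see that images differ (Lemma~\ref{lem:toggle})\\[2pt]
Find one affine map
& prove LID, pass to a shared latent law, rebuild domains from chambers
(Theorem 5, Lemma 7)
& directly, without LID (Theorem~\ref{thm:mid})\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{enumerate}
\item \emph{Short proofs of MID and LID at full strength}, using no result of
\citep{wu}. \emph{Takeaway:} both theorems are read off one
identity,~\eqref{eq:sort}.
\item \emph{A weaker condition on the decoder.} Distinct branch images replace
(USB). \emph{Takeaway:} the way in which the boundaries of the images meet is
irrelevant.
\end{enumerate}

\section{Related Work}

\paragraph{PWA decoders with GMM priors.}
\citet{kivva} identify the latent law for weakly injective decoders, and the
decoder itself when it is continuous and injective. The idea of recovering a
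whole mixture from a piece of the observable density by analyticity comes from
their work. \citet{xu} treat possibly degenerate mixtures. The closest work is
\citet{wu}, which contains the only earlier proof we know of the theorems
considered here. We take from it the setting, the named conditions, and two
proof ideas: comparing pushforward Gaussians by linear independence, and using
(MST) to remove the discrepancy between matched branches. Our contribution is
the step between these two, the matching of branches by their images.

\paragraph{Finite mixtures and truncation.}
Linear independence of Gaussian densities is due to \citet{teicher} and
\citet{ys}. Lemma~\ref{lem:coef} is an immediate extension, and we reprove the
classical fact by a domination argument in Teicher's style. Estimating a single
Gaussian under an unknown truncation is studied by \citet{ktz}. \citet{cn} also
tell mixture components apart by their supports, in a setting where the
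supports have distinct affine hulls.

\paragraph{Symmetry and identifiability.}
General frameworks that describe the ambiguity of a model through
transformations of its latent space are given by \citet{xi} and
\citet{squires}.

\section{Setup and preparations}

The model is that of \citep{wu}. Null sets are Lebesgue-null, and $A\doteq B$
means that the sets $A$ and $B$ differ by a null set. All Gaussians are
nondegenerate. For an affine bijection $T$ and a density $u$, we write
$T_\sharp u$ for the density of the pushforward. It is Gaussian when $u$ is.

\subsection{Decoders and priors}

\begin{definition}[GMM]
A \emph{GMM} is a random vector in $\R^d$ with density
$p=\sum_{k=1}^K w_k\varphi_k$, where the $w_k$ are positive and the $\varphi_k$
are distinct Gaussian densities.
\end{definition}

\begin{definition}[PWA map]
A \emph{PWA map} $f\colon\R^d\to\R^d$ has finitely many \emph{branches} $i$.
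Branch $i$ applies an affine bijection $f_i$ of $\R^d$, its \emph{rule}, on a
\emph{domain} $P_i$, which is a nonempty finite union of full-dimensional
polyhedra. The rules are distinct, and the domains partition $\R^d$ up to null
sets. Two PWA maps are \emph{equal} if some bijection between their branches
preserves the rules and, up to null sets, the domains.
\end{definition}

\subsection{The identification problem}

Let $(f,Z)$ be the \emph{truth}, with the notation above. Let $(g,Z')$ be an
\emph{estimator}, with rules $g_j$, domains $Q_j$ and latent density
$p'=\sum_{\ell=1}^{K'}w'_\ell\psi_\ell$. The numbers of branches and of
components are not assumed to agree. We assume that the observable laws do:
\begin{equation}
\label{eq:law}
f(Z)\sim g(Z').
\end{equation}
LID asks for an affine bijection $\alpha$ with $\alpha(Z')\sim Z$. MID asks in
addition that $f=g\circ\alpha^{-1}$.

\subsection{Images and the pushforward density}

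Define the branch \emph{images} and the \emph{atoms} of the two models by
\[
U_i=f_i(P_i),\qquad V_j=g_j(Q_j),\qquad
\varphi_{ik}=(f_i)_\sharp\varphi_k,\qquad
\psi_{j\ell}=(g_j)_\sharp\psi_\ell .
\]
Images have positive measure, and atoms are Gaussian densities on all of
$\R^d$. For a Borel set $B$, splitting according to the domain that contains
$Z$ gives $\Pr(f(Z)\in B)=\sum_i\Pr(f_i(Z)\in U_i\cap B)$. Hence $f(Z)$ has
density $\sum_i\ind_{U_i}\,(f_i)_\sharp p$, and \eqref{eq:law} says that
\begin{equation}
\label{eq:density}
\sum_{i,k}w_k\ind_{U_i}\,\varphi_{ik}
=\sum_{j,\ell}w'_\ell\ind_{V_j}\,\psi_{j\ell}
\qquad\text{almost everywhere.}
\end{equation}

\begin{definition}[Unshared image]
The image $U_i$ is \emph{unshared} if $U_m\doteq U_i$ only for $m=i$.
\end{definition}

\section{Theoretical results}
\label{sec:results}

The proofs in this section are complete. They quote one standard fact: a
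real-analytic function on $\R^d$ that is not identically zero has a null zero
set (see \citep{mityagin} for an elementary proof).

\paragraph{Proof strategy.}
We compare coefficients in \eqref{eq:density} and sort the terms by image. One
unshared image gives LID. If all images are unshared, (MST) gives MID. The
boundary conditions serve only to supply unshared images.

\subsection{Sorting the atoms by image}

\paragraph{Condition (AD) (Atom distinctness).}
The pair $(f,Z)$ satisfies (AD) if different index pairs $(i,k)$ give different
atoms $\varphi_{ik}$. The condition for $(g,Z')$ is analogous.

\begin{lemma}[Comparing coefficients]
\label{lem:coef}
Let $\gamma_1,\dots,\gamma_n$ be distinct Gaussian densities, and let
$c=(c_1,\dots,c_n)\colon\R^d\to\R^n$ take finitely many values. If
$\sum_r c_r\gamma_r=0$ almost everywhere, then $c=0$ almost everywhere.
\end{lemma}

\begin{proof}
Let $a\neq0$ be a value of $c$. The analytic function $F=\sum_r a_r\gamma_r$
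vanishes almost everywhere on $\{c=a\}$. It suffices to show that
$F\not\equiv0$, since each of the finitely many sets $\{c=a\}$ with $a\ne0$ is
then null.

For $r\neq s$ the polynomial $\log(\gamma_r/\gamma_s)$ is nonconstant, because
proportional densities are equal. Choose $v\in\R^d$ at which each of these
polynomials differs from its value at $0$. They remain nonconstant on the line
$\R v$, so each ratio $\gamma_r(tv)/\gamma_s(tv)$ tends to $0$ or $\infty$ as
$t\to\infty$. Among the terms of $F$ with $a_r\neq0$, one therefore dominates
all the others, and $F(tv)\neq0$ for large $t$.
\end{proof}

\begin{lemma}[Sorting by image]
\label{lem:sort}
Assume \eqref{eq:law} and (AD) on both sides. For every set $U\subseteq\R^d$,
\begin{equation}
\label{eq:sort}
\sum_{i:\,U_i\doteq U}(f_i)_\sharp p
\;=\;\sum_{j:\,V_j\doteq U}(g_j)_\sharp p'
\qquad\text{on all of }\R^d,
\end{equation}
and the two sums have the same number of terms.
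\end{lemma}

\begin{proof}
By Lemma~\ref{lem:coef}, applied to the difference of the two sides of
\eqref{eq:density}, each Gaussian has the same coefficient on both sides,
almost everywhere. By (AD), it occurs at most once on each side. The
coefficient $w_k\ind_{U_i}$ of $\varphi_{ik}$ is nonzero on a set of positive
measure, so $\varphi_{ik}$ equals some $\psi_{j\ell}$, and
$w_k\ind_{U_i}=w'_\ell\ind_{V_j}$ almost everywhere. That is, $w_k=w'_\ell$ and
$U_i\doteq V_j$. The same holds with the sides exchanged. Thus both sides list
the same triples (weight, image, atom), each once.

Adding weight times atom over the triples whose image is $\doteq U$ gives
\eqref{eq:sort}. Every term of \eqref{eq:sort} is a probability density, so
integrating over $\R^d$ counts the terms.
\end{proof}

\subsection{Identifying the law}

To state Wu's boundary conditions, call branch $i$ \emph{active} at $x$ if
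$x\in U_i$. A \emph{chamber} of $f$ is a nonempty open connected set, maximal
among those on which the set of active branches is constant. Branch $i$
\emph{toggles alone} if there are adjacent chambers $C,C'$ such that $i$ is the
only branch active on $C$ and inactive on $C'$. Adjacency, which we never use,
means that the closures meet in a $(d-1)$-dimensional set.

\paragraph{Condition (SB) (Simple boundary).}
The map $f$ has a single chamber, or some branch toggles alone.

\begin{lemma}[From boundaries to images]
\label{lem:toggle}
If branch $i$ toggles alone, or if $f$ has a single chamber, then $U_i$ is
unshared.
\end{lemma}

\begin{proof}
A chamber has positive measure, and each image contains it or misses it. So two
branches with $U_m\doteq U_i$ are active on the same chambers, and neither
toggles alone.

Every point off the boundaries of the polyhedral sets $U_m$ lies in a chamber,
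so a single chamber has null complement. Each $U_m$ then meets it, and hence
contains it. Thus each $P_m=f_m^{-1}(U_m)$ has null complement, and there is
only one branch.
\end{proof}

\begin{theorem}[Law identifiability]
\label{thm:lid}
Assume \eqref{eq:law} and (AD) on both sides. Suppose that $f$ satisfies (SB)
or, more generally, has an unshared image. Then $\alpha(Z')\sim Z$ for an
affine bijection $\alpha$. Moreover $K'=K$, and some permutation $\sigma$
satisfies $\alpha_\sharp\psi_\ell=\varphi_{\sigma(\ell)}$ and
$w'_\ell=w_{\sigma(\ell)}$ for all $\ell$.
\end{theorem}

\begin{proof}
Let $U_i$ be unshared; under (SB), Lemma~\ref{lem:toggle} provides such an
image. For $U=U_i$, each side of \eqref{eq:sort} has one term, so
$(f_i)_\sharp p=(g_j)_\sharp p'$ for some $j$. With $\alpha=f_i^{-1}\circ g_j$,
this reads $\sum_k w_k\varphi_k=\sum_\ell w'_\ell\,\alpha_\sharp\psi_\ell$. The
Gaussians on each side are distinct, so Lemma~\ref{lem:coef} with constant
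coefficients gives $K'=K$ and $\sigma$.
\end{proof}

\subsection{Identifying the map}

\paragraph{Condition (USB) (Universal simple boundary).}
The map $f$ has a single chamber, or every branch toggles alone.

\paragraph{Condition (MST) (Mixture symmetry triviality).}
The only affine bijection $T$ with $T_\sharp p=p$ is the identity.

\begin{theorem}[Map identifiability]
\label{thm:mid}
Assume \eqref{eq:law}, (AD) on both sides, and (MST) for $p$. Suppose that $f$
satisfies (USB) or, more generally, that all its images are unshared. Then some
affine bijection $\alpha$ satisfies $\alpha(Z')\sim Z$ and
$f=g\circ\alpha^{-1}$.
\end{theorem}

\begin{proof}
Under (USB), all images are unshared by Lemma~\ref{lem:toggle}. By the count in
Lemma~\ref{lem:sort}, each $U_i$ is then the image of exactly one branch of $g$
(take $U=U_i$), and $g$ has no other branches (take $U=V_j$). Relabel the
branches of $g$ so that $V_i\doteq U_i$. Now \eqref{eq:sort} reads
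$(f_i)_\sharp p=(g_i)_\sharp p'$, so every map
\[
\alpha_i:=f_i^{-1}\circ g_i
\]
carries $p'$ to $p$. Each $\alpha_i\circ\alpha_m^{-1}$ therefore preserves $p$,
and by (MST) the $\alpha_i$ are all one map $\alpha$. Branch $i$ of
$g\circ\alpha^{-1}$ has rule $g_i\circ\alpha^{-1}=f_i$ and domain
\[
\alpha(Q_i)=f_i^{-1}(V_i)\doteq f_i^{-1}(U_i)=P_i .
\]
Hence $f=g\circ\alpha^{-1}$.
\end{proof}

Under (SB) and (USB) respectively, Theorems~\ref{thm:lid} and~\ref{thm:mid} are
Theorems 5 and 8 of \citep{wu}. The posterior, pointwise and ICA-form results
of that paper use these conditions only through the two theorems, so they
extend in the same way.

\begin{remark}[The image condition is strictly weaker]
Example A of \citep{wu} is the continuous map with rules $z$, $-z$ and $z-2$ on
$(-\infty,0]$, $(0,1]$ and $(1,\infty)$. Its images are $(-\infty,0]$, $[-1,0)$
and $(-1,\infty)$, so all are unshared. Yet two branches enter together at $-1$
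and two leave together at $0$, so even (SB) fails.
\end{remark}

\begin{remark}[Polyhedra are not needed]
The shape of the domains was used only in Lemma~\ref{lem:toggle}. Stated with
unshared images, both theorems hold, with the same proofs, when the $P_i$ and
$Q_j$ are arbitrary measurable sets of positive measure.
\end{remark}

\section{Conclusion and prospects}

Under (AD), the observable law attaches to each atom the image of its branch.
Sorting the atoms by this label gives law and map identifiability.

\paragraph{Genericity.}
Whether (SB) and (USB) are typical of continuous decoders is left as a
conjecture in \citep{wu}. We do not settle it. The weaker image condition,
however, holds for almost every continuous decoder on a fixed arrangement of at
least two hyperplanes (Appendix~\ref{app:generic}).

\paragraph{Necessity and prospects.}
The image condition cannot simply be deleted. Wu's fold example has
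$f(z)=|z|$, whose two images coincide, and LID fails there although (AD) and
(MST) hold. Nor can (AD) be deleted on the estimator side
(Appendix~\ref{app:example}). Identity \eqref{eq:sort} remains valid for shared
images, so further progress depends on when its left side has only one
decomposition into affine copies of a mixture.

\paragraph{Limitations.}
Like the original theorems, ours concern exact equality of laws, equal latent
and observed dimensions, and invertible rules. They give no estimation rates.

\appendix

\section{Unshared images for continuous decoders}
\label{app:generic}

Neither appendix is used in the proofs of Section~\ref{sec:results}.

\begin{proposition}[Genericity under continuity]
Fix a finite arrangement of at least two distinct hyperplanes in $\R^d$, with
closed cells $P_i$. Let $L$ be the finite-dimensional space of continuous maps
$\R^d\to\R^d$ that are affine on each cell. Almost every $f\in L$ is a PWA map
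with domains $P_i$, and all its images are unshared.
\end{proposition}

\begin{proof}
The rules $f_i$ depend linearly on $f$. Their determinants are polynomials on
$L$ that are nonzero at $\Id$, so for almost every $f$ all rules are
invertible.

Fix $i\neq m$. Choose a hyperplane $S=\{\lambda=0\}$ of the arrangement, with
$\lambda$ affine, $\lambda\le0$ on $P_i$ and $\lambda\ge0$ on $P_m$. For
$v\in\R^d$, the map $h^v=\Id+\max(\lambda,0)\,v$ belongs to $L$. Its rules on
$P_i$ and $P_m$ are $\Id$ and $\Id+\lambda v$. In particular, $f_i=f_m$ holds
only on a proper subspace of $L$.

If all facets of $P_i$ and $P_m$ lay in $S$, these cells would be the two
half-spaces bounded by $S$, and the arrangement would have no second
hyperplane. After exchanging $i$ and $m$ and negating $\lambda$ if necessary,
we may thus assume that a facet of $P_i$ spans a hyperplane $H\neq S$.

Suppose that the rules are invertible and $f_i(P_i)\doteq f_m(P_m)$. These
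closed, convex, full-dimensional polyhedra are then equal, so $f_i(H)=f_m(H')$
for some hyperplane $H'$ of the arrangement. Take affinely independent points
$x_1,\dots,x_d\in H$ and any $y\in H'$. Then $f$ is a zero of the polynomial
\[
D(f)=\det\bigl(f_i(x_1)-f_m(y),\ \dots,\ f_i(x_d)-f_m(y)\bigr).
\]
For each $H'$ we can choose $y$ so that $D\not\equiv0$. If $H'\neq H$, take
$y\notin H$, which gives $D(\Id)\neq0$. If $H'=H$, take $y\notin S$ and a
nonzero normal $v$ to $H$. Then $y+\lambda(y)v\notin H$, which gives
$D(h^v)\neq0$. So the exceptional maps lie in finitely many null sets.
\end{proof}

For such an $f$, let $\mu_k$ denote the mean of $\varphi_k$. A failure of (AD)
forces $f_i(\mu_k)=f_m(\mu_\ell)$ for some $(i,k)\neq(m,\ell)$. Since the rules
are distinct and invertible, this confines the means to a null set. Condition
(MST) holds for almost every GMM with $K\ge2$ components, as shown in
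\citep[appendix on sufficient conditions for symmetry triviality]{wu}. Hence,
for $K\ge2$, almost every pair $(f,Z)$ with $f\in L$ meets the truth-side
hypotheses of Theorem~\ref{thm:mid}.

\section{An example: (AD) on the estimator side}
\label{app:example}

Work in $\R^2$. Let $p$ have three components with identity covariance, means
$e_1,2e_1,e_2$ and weights $\tfrac12,\tfrac13,\tfrac16$. The weights differ, so
by Lemma~\ref{lem:coef} a symmetry of $p$ fixes each mean. The means are not
collinear, so (MST) holds.

Put $W=[0,1]\times[-1,1]$ and $s=\operatorname{diag}(1,-1)$. Take $Z'\sim Z$
and, ignoring boundaries,
\[
f=\begin{cases}-\Id&\text{on }-W,\\ \Id&\text{elsewhere,}\end{cases}
\qquad\qquad
g=\begin{cases}s&\text{on }W,\\ -s&\text{on }-W,\\ \Id&\text{elsewhere.}\end{cases}
\]
The six atoms of $(f,Z)$ have different means, so the truth satisfies (AD). It
also satisfies (USB): the branch $-\Id$ toggles alone across the right edge of
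$W$, and the branch $\Id$ across the left edge of $-W$.

Both observable densities vanish on $-W$ and equal $p$ outside $W\cup(-W)$. On
$W$ they are $p+(-\Id)_\sharp p$ and $s_\sharp p+(-s)_\sharp p$. These agree
because $\{s\mu,-s\mu\}=\{\mu,-\mu\}$ for each of the three means $\mu$. Thus
\eqref{eq:law} and all truth-side hypotheses of Theorem~\ref{thm:mid} hold. But
$f$ has two branches and $g$ has three, so $f\neq g\circ\alpha^{-1}$ for every
affine bijection $\alpha$.

\end{document}
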